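# Comparing Knowledge Bases in the Probabilistic Description Logics $\mathcal{BALC}$ and $\mathcal{BEL}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian description logics $\mathcal{BALC}$ and $\mathcal{BEL}$ attach the axioms of an $\mathcal{ALC}$ or $\mathcal{EL}$ ontology to contexts, whose probabilities are given by a Bayesian network. Their standard reasoning problems concern one knowledge base and one consequence at a time. In this paper, we ask when one terminological knowledge base *entails* another, in the sense that it makes every subsumption over their joint signature at least as probable. We show that this problem is coNExpTime-complete for $\mathcal{BALC}$, whereas equivalence is ExpTime-complete. For $\mathcal{BEL}$, with $\mathcal{EL}$ subsumptions, it is undecidable, even if there is only one role name and each network is a single fair coin. Both lower bounds depend on the signature. If the subsumptions may use a role name that occurs in neither knowledge base, then entailment in both logics is characterised by a coupling of the two networks and is decidable in exponential time.

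## 1 Introduction

Description logics (DLs) represent the terminology of a domain through inclusions between concepts (Baader et al. 2017). In Bayesian DLs, each inclusion is required to hold only in a given context, and a Bayesian network (BN) specifies how likely each context is. Ceylan and Peñaloza (2017) developed this idea for the light-weight DL $\mathcal{EL}$, obtaining $\mathcal{BEL}$. Botha, Meyer, and Peñaloza (2020) introduced its propositionally closed counterpart $\mathcal{BALC}$. They showed that consistency, subsumption, instance checking, and their probabilistic variants are no harder than in classical $\mathcal{ALC}$. The related DISPONTE semantics (Riguzzi et al. 2015) corresponds to the case in which every uncertain axiom has its own independent variable.

All these problems are about a single knowledge base (KB). Consider, however, a KB about water treatment which is revised after a new survey, so that some axioms change and the BN is replaced by one with different variables. Its users will want to know whether any subsumption has become less probable. If none has, we say that the new KB *entails* the old one. Classically, this question is settled by checking that each old axiom follows from the new ones. With probabilities that test is insufficient, because the probabilities of the axioms do not determine those of their consequences. To the best of our knowledge, the question has not been studied for Bayesian DLs.

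The closest work on classical DLs compares ontologies by their consequences over a signature; see Botoeva et al. (2016) for a survey. The difficulty there comes from leaving symbols out of the signature. Deciding conservative extensions in this sense is 2ExpTime-complete for $\mathcal{ALC}$ (Ghilardi et al. 2006) and ExpTime-complete for $\mathcal{EL}$, where the model-theoretic variant is undecidable (Lutz and Wolter 2010). We leave no symbols out, and compare only subsumptions. Kriegel (2020) studies the algebra of the closure operators induced by $\mathcal{EL}$ ontologies. On the probabilistic side, a KB without roles describes a belief function. Our entailment relation and our couplings then become the weak and strong inclusion of belief functions, which are known to differ (Dubois and Prade 1986; Yager 1986).

In this paper, we determine the complexity of entailment for KBs without assertions. As our main result, we prove that entailment between $\mathcal{BEL}$ KBs, with respect to the $\mathcal{EL}$ subsumptions over their joint signature, is undecidable. One fair coin in each KB suffices, although without the coins the problem is solvable in polynomial time. Two independent uncertain axioms in each KB also suffice, so the result applies to DISPONTE. It rests on a theorem about classical $\mathcal{EL}$: given three TBoxes, it is undecidable whether every inclusion over their signature that follows from each of the first two also follows from the third.

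For $\mathcal{BALC}$, where we compare all $\mathcal{ALC}$ subsumptions over the joint signature, the problem is decidable and coNExpTime-complete. Uncertainty thus increases the complexity here too, unless ExpTime = NExpTime. Equivalence of $\mathcal{BALC}$ KBs remains ExpTime-complete. We also show that allowing one unused role name in the subsumptions changes the entailment relation, and makes it decidable in exponential time for both logics.

## 2 Preliminaries

We first fix our notation for the classical logics, and then recall the part of their Bayesian extensions that we need.

### 2.1 The Description Logics $\mathcal{ALC}$ and $\mathcal{EL}$

$\mathcal{ALC}$ *concepts* are built from concept names, $\top$, and $\bot$ using $\neg$, $\sqcap$, $\sqcup$, $\exists r$, and $\forall r$, where $r$ is a role name. $\mathcal{EL}$ concepts use only concept names, $\top$, $\sqcap$, and $\exists r$. Empty conjunctions and disjunctions stand for $\top$ and $\bot$, respectively. A *general concept inclusion* (GCI) has the form $C\sqsubseteq D$, and a *TBox* is a finite set of GCIs. A *signature* is a finite set of concept and role names.

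Interpretations and the consequence relation $\models$ are defined as usual (Baader et al. 2017). We write $\models\alpha$ if the GCI $\alpha$ follows from the empty TBox. Deciding $\mathcal T\models\alpha$ is ExpTime-complete in $\mathcal{ALC}$ (Schild 1991) and polynomial in $\mathcal{EL}$ (Baader et al. 2005). We denote by $C_{\mathcal T}$ the conjunction of the concepts $\neg C\sqcup D$ for all $C\sqsubseteq D\in\mathcal T$. Thus $\mathcal T$ is equivalent to $\top\sqsubseteq C_{\mathcal T}$.

We use a few standard facts. The concepts that an element satisfies do not change under disjoint unions of interpretations. Nor do they change if the interpretation is restricted to a set that is closed under successors for the roles involved. Every $\mathcal{EL}$ concept is satisfiable w.r.t. every $\mathcal{EL}$ TBox. Finally, an $\mathcal{EL}$ concept $C$ can be seen as a finite tree-shaped interpretation $\mathcal I_C$. An element $d$ satisfies $C$ iff some homomorphism from $\mathcal I_C$ maps the root to $d$. The root of $\mathcal I_C$ satisfies an $\mathcal{EL}$ concept $D$ iff $\models C\sqsubseteq D$.

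### 2.2 Bayesian Knowledge Bases

A BN $\mathcal B$ is a directed acyclic graph of finite-valued random variables, with a table of rational conditional probabilities for each variable given its parents. A *world* $\omega$ assigns a value to every variable. Its probability $P_{\mathcal B}(\omega)$ is the product of the corresponding table entries. A *context* is a set of variable–value pairs, read as a conjunction.

A $\mathcal{BALC}$ *KB* is a pair $\mathcal K=(\mathcal T,\mathcal B)$, where $\mathcal T$ is a finite set of GCIs $\alpha^\kappa$ labelled with contexts. It is a $\mathcal{BEL}$ KB if all these GCIs are in $\mathcal{EL}$. Throughout the paper, KBs contain no assertions. The *restriction* $\mathcal T_\omega$ is the TBox of those GCIs whose context holds in $\omega$.

The multiple-world semantics enters our arguments only through two results of Botha et al. (2020). First, $\mathcal K$ is consistent iff $\mathcal T_\omega$ is consistent whenever $P_{\mathcal B}(\omega)>0$. Second, the probability of a GCI $\alpha$ w.r.t. a consistent KB is

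$$P_{\mathcal K}(\alpha)=\sum_{\omega\,:\,\mathcal T_\omega\models\alpha}P_{\mathcal B}(\omega).\tag{1}$$

By convention, an inconsistent KB gives probability 1 to every GCI. This includes $\top\sqsubseteq\bot$, which has probability 0 in every consistent KB. Comparisons involving inconsistent KBs are therefore trivial. They can be detected in exponential time and do not arise in $\mathcal{BEL}$. From now on we assume that all KBs are consistent.

## 3 Entailment

The models of a KB must agree with its BN, so KBs with different distributions have no models in common. We therefore compare KBs through their consequences. The *joint signature* of two KBs consists of the concept and role names that occur in at least one of them.

**Definition 1 (entailment).** Let $\mathcal L$ be $\mathcal{ALC}$ or $\mathcal{EL}$, let $\mathcal K,\mathcal K'$ be KBs with axioms in $\mathcal L$, and let $\Sigma$ be a signature containing their joint signature. Then $\mathcal K$ *$\Sigma$-entails* $\mathcal K'$ *in* $\mathcal L$ if $P_{\mathcal K}(\alpha)\ge P_{\mathcal K'}(\alpha)$ for every $\mathcal L$-GCI $\alpha$ over $\Sigma$. The KBs are *$\Sigma$-equivalent* if each $\Sigma$-entails the other. We omit $\Sigma$ when it is the joint signature.

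We speak of $\mathcal{BALC}$ entailment when $\mathcal L=\mathcal{ALC}$, and of $\mathcal{BEL}$ entailment when $\mathcal L=\mathcal{EL}$. For KBs with a single world, both are classical TBox entailment, whatever $\Sigma$ is. Two worlds already express something different. In the next statement, $\mathcal T^X$ denotes the TBox $\mathcal T$ with all its axioms labelled by $X$.

**Theorem 2.** *Let $\mathcal T_0,\mathcal T_1,\mathcal T_2$ be TBoxes such that $\mathcal T_0$ and $\mathcal T_1\cup\mathcal T_2$ are consistent. Let $\mathcal B$ consist of one fair coin $X$, and define*

$$\mathcal K=\big((\mathcal T_1\cup\mathcal T_2)^X\cup\mathcal T_0^{\neg X},\ \mathcal B\big),\qquad \mathcal K'=\big(\mathcal T_1^X\cup\mathcal T_2^{\neg X},\ \mathcal B\big).$$

*Then $P_{\mathcal K}(\alpha)<P_{\mathcal K'}(\alpha)$ iff $\mathcal T_1\models\alpha$, $\mathcal T_2\models\alpha$, and $\mathcal T_0\not\models\alpha$.*

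*Proof.* If neither of $\mathcal T_1,\mathcal T_2$ entails $\alpha$, then $P_{\mathcal K'}(\alpha)=0$. If exactly one does, then $P_{\mathcal K'}(\alpha)=1/2\le P_{\mathcal K}(\alpha)$. If both do, then $P_{\mathcal K'}(\alpha)=1$, while $P_{\mathcal K}(\alpha)=1$ iff $\mathcal T_0\models\alpha$. ∎

**Example 3.** Let $\mathcal K,\mathcal K'$ be obtained as in Theorem 2 from

$$\begin{aligned}
\mathcal T_1&=\{\mathsf{Filtered}\sqsubseteq\mathsf{Drinkable}\},\\
\mathcal T_2&=\{\mathsf{Boiled}\sqsubseteq\mathsf{Drinkable}\},\\
\mathcal T_0&=\{\mathsf{Filtered}\sqcap\mathsf{Boiled}\sqsubseteq\mathsf{Drinkable}\}.
\end{aligned}$$

According to $\mathcal K'$, one of the two treatments suffices, but we do not know which. According to $\mathcal K$, each suffices in one world, and their combination suffices in the other.

Every element of a model of $\mathcal T_0$, taken on its own, forms a model of $\mathcal T_1$ or of $\mathcal T_2$. Hence every role-free GCI that follows from each of these TBoxes follows from $\mathcal T_0$, and $\mathcal K$ entails $\mathcal K'$. This fails once a role name is added to the signature. The GCI

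$$\exists\mathsf{supplies}.(\mathsf{Filtered}\sqcap\neg\mathsf{Drinkable})\sqcap\exists\mathsf{supplies}.(\mathsf{Boiled}\sqcap\neg\mathsf{Drinkable})\sqsubseteq\bot$$

has probability 1 in $\mathcal K'$ and $1/2$ in $\mathcal K$.

To analyse arbitrary KBs $\mathcal K=(\mathcal T,\mathcal B)$ and $\mathcal K'=(\mathcal T',\mathcal B')$, let $\Omega$ and $\Omega'$ be their sets of worlds of positive probability. We regard these sets as disjoint and put $W=\Omega\cup\Omega'$. For $w\in W$, we write $\mathcal T_w$ for the restriction of the KB to which $w$ belongs, and $w\succeq v$ if $\mathcal T_w\models\mathcal T_v$. For $U\subseteq W$ and a GCI $\alpha$, define

$$p(U)=P_{\mathcal B}(U\cap\Omega)-P_{\mathcal B'}(U\cap\Omega'),\qquad [\alpha]=\{w\in W\mid\mathcal T_w\models\alpha\}.$$

**Definition 4 (definable set).** Given $\mathcal L$ and $\Sigma$, a set $U\subseteq W$ is *definable* if $U=[\alpha]$ for some $\mathcal L$-GCI $\alpha$ over $\Sigma$.

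By (1), $P_{\mathcal K}(\alpha)-P_{\mathcal K'}(\alpha)=p([\alpha])$. Thus $\mathcal K$ $\Sigma$-entails $\mathcal K'$ iff $p(U)\ge0$ for every definable $U$. Every definable set is upward closed under $\succeq$. In the next sections we study which upward closed sets are definable.

## 4 Equivalence and Couplings

We begin with two cases in which the answer depends only on $p$ and $\succeq$. The first is equivalence in $\mathcal{BALC}$. Call two worlds *equivalent* if their restrictions are logically equivalent.

**Theorem 5.** *For every $\Sigma$ containing their joint signature, two $\mathcal{BALC}$ KBs are $\Sigma$-equivalent in $\mathcal{ALC}$ iff $p(\Lambda)=0$ for every equivalence class $\Lambda\subseteq W$.*

*Proof.* The condition is sufficient because every definable set is a union of classes. If it fails, take a class $\Lambda$ that is $\succeq$-maximal among those with $p(\Lambda)\ne0$, and let $v\in\Lambda$. The set $[\top\sqsubseteq C_{\mathcal T_v}]$ consists of $\Lambda$ and the classes strictly above it. Hence $p([\top\sqsubseteq C_{\mathcal T_v}])=p(\Lambda)\neq0$. ∎

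There are at most exponentially many worlds, so $\succeq$ and all the values $p(\Lambda)$ can be computed in exponential time. Hardness is inherited from classical $\mathcal{ALC}$.

**Corollary 6.** *$\mathcal{BALC}$ equivalence is ExpTime-complete.*

The second case is entailment with an unused role name. There is a natural sufficient condition for entailment: the two networks can be sampled together so that the first KB always yields the stronger TBox.

**Definition 7 (monotone coupling).** A *monotone coupling* of $\mathcal K$ and $\mathcal K'$ is a probability distribution on $\Omega\times\Omega'$ with marginals $P_{\mathcal B}$ and $P_{\mathcal B'}$, in which every pair $(\omega,\omega')$ of positive probability satisfies $\omega\succeq\omega'$.

The KBs of Example 3 have no monotone coupling, since $\mathcal T_0$ entails neither $\mathcal T_1$ nor $\mathcal T_2$. The additional role name exposed this fact, and it always does.

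**Theorem 8.** *Let $\mathcal L,\mathcal K,\mathcal K',\Sigma$ be as in Definition 1, and suppose that $\Sigma$ contains a role name $r$ occurring in neither KB. Then $\mathcal K$ $\Sigma$-entails $\mathcal K'$ in $\mathcal L$ iff they have a monotone coupling.*

*Proof.* A monotone coupling yields entailment by (1). For the converse, we first show that every upward closed $U\subseteq W$ is definable. Note that $\mathcal T_w\not\models\mathcal T_v$ whenever $w\notin U$ and $v\in U$.

If $\mathcal L=\mathcal{ALC}$, let $\alpha$ be the GCI

$$\mathop{\Large\sqcap}_{v\in U}\exists r.\neg C_{\mathcal T_v}\ \sqsubseteq\ \bot.$$

Clearly $U\subseteq[\alpha]$. Given $w\notin U$, take the disjoint union of a model of $\mathcal T_w$ and, for each $v\in U$, a model of $\mathcal T_w$ that violates $\mathcal T_v$. Reinterpret $r$ as the total relation. The result is a model of $\mathcal T_w$ that violates $\alpha$.

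If $\mathcal L=\mathcal{EL}$, let $C_i\sqsubseteq D_i$, $1\le i\le m$, be the GCIs occurring in the two KBs. Let $G_{v,i}$ be $C_i$ if the $i$-th GCI belongs to $\mathcal T_v$, and $D_i$ otherwise. Writing $\exists r^i$ for $i$ nested restrictions, put

$$G_v=\mathop{\Large\sqcap}_{i=1}^m\exists r^i.G_{v,i},\qquad D^*=\mathop{\Large\sqcap}_{i=1}^m\exists r^i.D_i,\qquad \alpha=\Big(\mathop{\Large\sqcap}_{v\in U}\exists r.G_v\sqsubseteq\exists r.D^*\Big).$$

Since $\mathcal T_v\models G_v\sqsubseteq D^*$, we have $U\subseteq[\alpha]$. Let $w\notin U$. For each $v\in U$, choose the index $i(v)$ of a GCI in $\mathcal T_v$ that does not follow from $\mathcal T_w$. In a disjoint union of models of $\mathcal T_w$, we can find distinct elements $d$ and $d_{v,i}$, for $v\in U$ and $0\le i\le m$, such that $d_{v,i}$ satisfies $G_{v,i}$ for $i\ge1$ and $d_{v,i(v)}$ does not satisfy $D_{i(v)}$. Reinterpret $r$ to consist exactly of the pairs $(d,d_{v,0})$ and $(d_{v,i-1},d_{v,i})$. This is still a model of $\mathcal T_w$. Each $d_{v,0}$ satisfies $G_v$ but not $D^*$, so $\alpha$ fails at $d$.

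In both cases, entailment gives $p(U)\ge0$ for all upward closed $U$. What remains is the usual flow argument for the finite case of Strassen's (1965) theorem. Connect a source to each $\omega'\in\Omega'$ with capacity $P_{\mathcal B'}(\omega')$, and each $\omega\in\Omega$ to a sink with capacity $P_{\mathcal B}(\omega)$. Add an edge of infinite capacity from $\omega'$ to $\omega$ whenever $\omega\succeq\omega'$.

Consider a cut of finite capacity. Let $A$ be the part of $\Omega'$ on its source side, and let $U$ be the upward closure of $A$. The source side contains $U\cap\Omega$, so the capacity is at least

$$1-P_{\mathcal B'}(A)+P_{\mathcal B}(U\cap\Omega)\ \ge\ 1+p(U)\ \ge\ 1.$$

By the max-flow min-cut theorem there is a flow of value 1. Its values on the middle edges form a monotone coupling. ∎

The flow network can be constructed and solved in exponential time, which gives the following bound.

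**Corollary 9.** *If $\Sigma$ contains a role name outside the joint signature, then $\Sigma$-entailment is ExpTime-complete for $\mathcal{BALC}$ and in ExpTime for $\mathcal{BEL}$.*

We now turn to the case where no such role name is available.

## 5 Entailment in $\mathcal{BALC}$

In the last proof, the unused role connected one element to counterexamples for several TBoxes at once. Without it, these counterexamples must be reached along roles that the KBs constrain. Whether this is possible can be read off one finite model per world, obtained by the standard filtration construction.

Let $\mathsf{sub}$ be the set of all subconcepts occurring in the two KBs. The *type* of an element is the set of concepts in $\mathsf{sub}$ that it satisfies. For $t\subseteq\mathsf{sub}$, let $\hat t$ be the conjunction of the concepts in $t$ and the negations of those in $\mathsf{sub}\setminus t$. For $w\in W$, define the interpretation $\mathcal I_w$ as follows:

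- its elements are the sets $t$ such that $\hat t$ is satisfiable w.r.t. $\mathcal T_w$;
- a concept name $A$ holds at $t$ iff $A\in t$;
- for $r\in\Sigma$, there is an $r$-edge from $t$ to $s$ iff $\hat t\sqcap\exists r.\hat s$ is satisfiable w.r.t. $\mathcal T_w$.

By induction on $C\in\mathsf{sub}$, the element $t$ satisfies $C$ in $\mathcal I_w$ iff $C\in t$. Indeed, if $\exists r.C\in t$, then an element of type $t$ in a model of $\mathcal T_w$ has an $r$-successor in $C$, whose type is an $r$-successor of $t$. Conversely, an $r$-edge from $t$ to a type containing $C$ forces $\exists r.C\in t$. Value restrictions are dual, and the Boolean cases are immediate. In particular, $\mathcal I_w$ is a model of $\mathcal T_w$.

Let $R_w(t)$ be the set of worlds $v\in W$ such that some element reachable from $t$ in $\mathcal I_w$, in zero or more steps, satisfies $\neg C_{\mathcal T_v}$.

**Theorem 10.** *Let $\Sigma$ contain the joint signature. A set $U\subseteq W$ is definable in $\mathcal{ALC}$ iff for every $w\in W\setminus U$ there is an element $t$ of $\mathcal I_w$ with $U\subseteq R_w(t)$.*

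*Proof.* Suppose that $U=[C\sqsubseteq D]$ and $w\notin U$. Take a model of $\mathcal T_w$ with an element $d$ in $C\sqcap\neg D$, and restrict it to the elements reachable from $d$ along roles in $\Sigma$. The result is a model of $\mathcal T_w$ that violates $C\sqsubseteq D$. Hence it violates $\mathcal T_v$ for every $v\in U$. Sending each element to its type maps paths to paths of $\mathcal I_w$ and preserves $\neg C_{\mathcal T_v}$. Thus $U\subseteq R_w(t)$ for the type $t$ of $d$.

Conversely, suppose that for each $w\notin U$ we have $t_w$ with $U\subseteq R_w(t_w)$. For each $v\in U$, the element $t_w$ satisfies a concept of the form $\exists r_1.\cdots\exists r_n.\neg C_{\mathcal T_v}$, with $n\ge0$ and all $r_i\in\Sigma$. Let $G_w$ be the conjunction of these concepts over $v\in U$. It is satisfiable w.r.t. $\mathcal T_w$, and unsatisfiable w.r.t. every $\mathcal T_v$ with $v\in U$. Therefore the GCI $\bigsqcup_{w\notin U}G_w\sqsubseteq\bot$ defines $U$. ∎

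This criterion tests a given set of worlds in exponential time, but there are doubly exponentially many sets to consider. Guessing one of them turns out to be optimal.

**Theorem 11.** *$\mathcal{BALC}$ entailment is coNExpTime-complete. The upper bound also holds for $\Sigma$-entailment, with any $\Sigma$ containing the joint signature given as input. The lower bound holds for KBs without role names.*

*Proof.* All the interpretations $\mathcal I_w$ and sets $R_w(t)$ can be computed in exponential time, using $\mathcal{ALC}$ satisfiability tests of polynomial size. To refute entailment, guess $U\subseteq W$, verify $p(U)<0$, and check the criterion of Theorem 10.

For hardness we reduce succinct 3SAT to non-entailment. An instance is a Boolean circuit which, given $i\in\{0,1\}^\ell$, outputs the $i$-th clause of a 3CNF formula $\varphi$ over variables $x_u$, $u\in\{0,1\}^n$. Deciding whether $\varphi$ is satisfiable is NExpTime-complete (Papadimitriou 1994, Chapter 20). By lengthening the variable names, we may assume that two variables $x_{u_0},x_{u_1}$ do not occur in $\varphi$.

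Identify a set $M\subseteq\{0,1\}^n$ with the assignment in which $x_u=1$ iff $u\in M$. For the $i$-th clause, let $g_i$ be the product with a factor $1-x_u$ for each literal $x_u$ and a factor $x_u$ for each literal $\neg x_u$. Put

$$g=x_{u_0}\cdot\Big(\sum_i g_i-1\Big).$$

The sum counts violated clauses. So $g(M)<0$ iff $u_0\in M$ and $M$ satisfies $\varphi$. Expanding $g$ without collecting terms gives at most $8\cdot2^\ell+1$ signed monomials. After padding with zero terms, we can thus write

$$g(M)=\sum_{j\in\{0,1\}^{\ell+4}\,:\,M_j\subseteq M}\varepsilon_j,$$

where $\varepsilon_j\in\{-1,0,1\}$ and $1\le|M_j|\le4$. A circuit computing $\varepsilon_j$ and $M_j$ from $j$ can be built in polynomial time.

We use concept names $A_1,\dots,A_n$, so that each element of an interpretation determines a string in $\{0,1\}^n$. A *short clause* is a disjunction of at most four concepts of the form $A_i$ or $\neg A_i$. The short clauses that hold throughout $M_j$ define exactly $M_j$. To see this, let $u\notin M_j$, and choose for each string of $M_j$ a literal that is true there and false in $u$. The disjunction of these literals excludes $u$.

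The BN of $\mathcal K$ has $\ell+4$ independent fair coins, which select $j$. Its other nodes are deterministic gates with at most two parents. For each of the $O(n^4)$ short clauses $\gamma$, they compute a variable $X_\gamma$ that is true iff $\varepsilon_j=1$ and $\gamma$ holds throughout $M_j$. The axioms of $\mathcal K$ are the GCIs $(\top\sqsubseteq\gamma)^{X_\gamma}$. Thus the restriction selected by $j$ allows exactly the strings in $M_j$ if $\varepsilon_j=1$, and is empty otherwise. Define $\mathcal K'$ in the same way with $\varepsilon_j=-1$. Both KBs are consistent and computable in polynomial time.

A GCI $\alpha$ over $A_1,\dots,A_n$ determines the set $M$ of strings that satisfy it, and every set of strings arises in this way. If $M=\{0,1\}^n$, then $\alpha$ has probability 1 in both KBs. Otherwise the empty TBox does not entail $\alpha$, and (1) yields

$$P_{\mathcal K}(\alpha)-P_{\mathcal K'}(\alpha)=2^{-(\ell+4)}\,g(M).$$

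A negative difference therefore implies that $\varphi$ is satisfiable. Conversely, if $\varphi$ is satisfiable, then it has a satisfying set $M$ with $u_0\in M$ and $u_1\notin M$, which gives a negative difference. ∎

## 6 Entailment in $\mathcal{BEL}$

The proof of Theorem 10 uses negation to describe counterexamples. We now show that no effective criterion can replace it in $\mathcal{EL}$. In view of Theorem 2, we encode the halting problem in the common consequences of two TBoxes.

A *two-counter machine* $\mathcal M$ has finitely many states, including an initial state $q_0$ and a halting state $q_h$. A configuration $(q,c)$ consists of a state and a pair $c=(c_1,c_2)\in\mathbb N^2$. If $q\ne q_h$, then $q$ and the information which counters are zero determine the next state and changes $\delta_1,\delta_2\in\{-1,0,1\}$ to the counters. A counter that is zero is never decremented. It is undecidable whether the run from $(q_0,(0,0))$ reaches $q_h$ (Minsky 1967).

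We construct TBoxes $\mathcal T_0,\mathcal T_1,\mathcal T_2$ for which a GCI as in Theorem 2 must describe a halting run. Its right-hand side will have a main path, with one node per configuration and a marker $H$ at the end. Side branches store the counters in their lengths. The TBox $\mathcal T_2$ checks the states and the counters modulo 3. The TBox $\mathcal T_1$ forces the left-hand side to contain a copy of the right-hand side, except for $H$. The TBox $\mathcal T_0$ then compares consecutive configurations: if a counter changes too much, the remainder of the run can be mapped into a side branch of the copy. Each such comparison yields only an inequality, so we store each counter twice, as an upper and as a lower estimate.

Formally, a *track* is a pair $k\in\{1,2\}\times\{\text{upper},\text{lower}\}$. For a pair $c=(c_1,c_2)$ and a track $k$ with first component $i$, we write $c_k$ for $c_i$. Let $\Gamma$ consist of the concept name $H$ and of concept names $Y_k,E_k$ for each track $k$. We use one role name $r$, and call the $\mathcal{EL}$ concepts over $\Gamma\cup\{r\}$ *$\Gamma$-concepts*. Define

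$$L_k(0)=Y_k\sqcap E_k,\qquad L_k(m+1)=Y_k\sqcap\exists r.L_k(m).$$

The number $n$ is stored on track $k$ as $L_k(2n+1)$. Let $\overline n=0$ if $n=0$, and otherwise let $\overline n$ be the element of $\{1,2,3\}$ congruent to $n$ modulo 3.

The permitted right-hand sides are described by a finite interpretation $\mathcal J$ with two kinds of elements.

- *Counting elements* $(k,b,m)$, where $k$ is a track, $0\le b\le3$, and $0\le m\le7$. The only successor of $(k,b,m)$ is $(k,b,m+1)$ if $m<7$, and $(k,b,2)$ if $m=7$. The element satisfies $Y_k$, satisfies $E_k$ iff $m=2b+1$, and satisfies no other name.
- *Control elements* $(q,a)$, where $q$ is a state and $a\in\{0,1,2,3\}^2$. If $q=q_h$, the element satisfies only $H$ and has no successors. Otherwise it satisfies no name. In that case, let $q',\delta_1,\delta_2$ be prescribed by $\mathcal M$ for the configuration $(q,a)$. The successors are the four elements $(k,a_k,0)$ and all control elements $(q',a')$ with $a'_i\equiv a_i+\delta_i\pmod3$ for $i=1,2$.

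The cycles of counting elements have length six and avoid $m=0,1$. Hence

$$(k,b,0)\in L_k(m)^{\mathcal J}\quad\text{iff}\quad m=2n+1\text{ for some }n\text{ with }\overline n=b.\tag{2}$$

Introduce a concept name $Q_e$ for each element $e$ of $\mathcal J$. The TBox $\mathcal T_{\mathcal J}$ contains $Q_e\sqsubseteq A$ for each $A\in\Gamma$ that holds at $e$, and $Q_e\sqsubseteq\exists r.Q_{e'}$ for each successor $e'$ of $e$. With $e_0=(q_0,(0,0))$ and a new concept name $S$, put

$$\mathcal T_1=\mathcal T_{\mathcal J}\cup\{\top\sqsubseteq H\},\qquad \mathcal T_2=\mathcal T_{\mathcal J}\cup\{S\sqsubseteq\exists r.Q_{e_0}\}.$$

Let $\Sigma$ consist of the symbols introduced so far and four more concept names $F,Z,O_0,O_1$. The last two are needed only in Theorem 16. Let $C_\Gamma$ be the conjunction of all names in $\Gamma$, and $C_{\Gamma,k}$ the conjunction of all names in $\Gamma\setminus\{Y_k\}$. The TBox $\mathcal T_0$ consists of the following GCIs, for all tracks $k$, elements $e$ of $\mathcal J$, and concept names $A\in\Sigma$:

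$$\begin{aligned}
&\text{(a)}&& F\sqsubseteq C_\Gamma\sqcap\exists r.F;\\
&\text{(b)}&& Y_k\sqsubseteq\exists r.Y_k\sqcap\exists r.(C_{\Gamma,k}\sqcap\exists r.F);\\
&\text{(c)}&& L_k(2)\sqsubseteq E_k,\quad L_k(3)\sqsubseteq E_k&&\text{if $k$ is upper};\\
&\text{(d)}&& L_k(0)\sqsubseteq\exists r.(Y_k\sqcap\exists r.(Y_k\sqcap\exists r.(Y_k\sqcap\exists r.F)))&&\text{if $k$ is lower};\\
&\text{(e)}&& S\sqsubseteq\exists r.L_k(1);\\
&\text{(f)}&& Q_e\sqsubseteq Z,\quad\exists r.S\sqsubseteq Z,\quad\exists r.Z\sqsubseteq Z,\quad Z\sqsubseteq A\sqcap\exists r.Z.
\end{aligned}$$

By (f), $Z$ is subsumed by every $\mathcal{EL}$ concept over $\Sigma$. This substitute for $\bot$ is familiar from lower bounds for conservative extensions (Lutz and Wolter 2010). Note that every symbol of $\Sigma$ occurs in $\mathcal T_0$.

A *witness* is an $\mathcal{EL}$-GCI over $\Sigma$ that follows from $\mathcal T_1$ and from $\mathcal T_2$, but not from $\mathcal T_0$. We write $G^-$ for the concept obtained from $G$ by replacing $H$ with $\top$. The first lemma makes the comparison of counter values precise.

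**Lemma 12.** *Let $(q,a)$ be a control element, $k$ a track, $n\in\mathbb N$, and $G$ a $\Gamma$-concept such that $(q,a)\in(\exists r.G)^{\mathcal J}$ and $\mathcal T_0\not\models L_k(2n+1)\sqsubseteq\exists r.G$. Then there is $n'\in\mathbb N$ with $\overline{n'}=a_k$ and $\models G\sqsubseteq L_k(2n'+1)$, such that $n'\ge n-1$ if $k$ is upper, and $n'\le n+1$ if $k$ is lower.*

*Proof.* Call a node of the tree $\mathcal I_G$ a *$k$-node* if it and all its ancestors are labelled with $Y_k$. Since $G$ is satisfied in $\mathcal J$, a $k$-node has no labels other than $Y_k$ and $E_k$. Call $m\in\mathbb N$ *covered* if $k$ is upper and $m\le2n-2$, or $k$ is lower and $m\ge2n+4$. We claim that some $k$-node labelled with $E_k$ has a depth that is not covered.

Suppose otherwise, and let $d_{-1}$ satisfy $L_k(2n+1)$ in a model of $\mathcal T_0$. There is a path $d_{-1},d_0,\dots,d_{2n}$ in $Y_k$ whose last element satisfies $E_k$. We extend it to an infinite path in $Y_k$ on which $d_m$ satisfies $E_k$ for every covered $m$.

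- If $k$ is upper, extend the path using (b). By (c), $d_m$ satisfies $E_k$ whenever $d_{m+2}$ or $d_{m+3}$ does. This suffices because every integer greater than 1 is a sum of twos and threes.
- If $k$ is lower, use (d) to reach an element $d_{2n+4}$ in $F$, and then continue within $F$ using (a).

By (a) and (b), every $d_m$ with $m\ge-1$ has a successor $u_m$ that satisfies $C_{\Gamma,k}$ and is followed by an infinite path of elements satisfying $C_\Gamma$.

Now map each $k$-node of depth $m$ to $d_m$. Consider a node of depth $m$ that is not a $k$-node, but is either the root or a child of a $k$-node. It lacks the label $Y_k$, so we can map it to $u_{m-1}$, and its descendants along the infinite path following $u_{m-1}$. This defines a homomorphism from $\mathcal I_G$ that sends the root to a successor of $d_{-1}$. Hence $\mathcal T_0\models L_k(2n+1)\sqsubseteq\exists r.G$, a contradiction.

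The claim gives $\models G\sqsubseteq L_k(m)$ for some $m$ that is not covered. The only successor of $(q,a)$ in $Y_k$ is $(k,a_k,0)$, so this element satisfies $G$. By (2), $m=2n'+1$ with $\overline{n'}=a_k$. As $m$ is not covered, $2n'+1\ge2n-1$ if $k$ is upper, and $2n'+1\le2n+3$ if $k$ is lower. ∎

Using this lemma, we can follow the run of $\mathcal M$ inside an arbitrary witness.

**Lemma 13.** *If there is a witness, then $\mathcal M$ halts.*

*Proof.* Let $C\sqsubseteq D$ be a witness. Replacing $D$ by a suitable conjunct, we may assume that it is a concept name or an existential restriction. Since $\mathcal T_0\not\models C\sqsubseteq Z$, the axioms (f) show that $C$ contains neither $Z$ nor any $Q_e$, and that $S$ can label only the root of $\mathcal I_C$.

Making $H$ true everywhere in $\mathcal I_C$ thus gives a model of $\mathcal T_1$, whose root must satisfy $D$. Consequently, $D$ contains no $Q_e$, and $\models C\sqsubseteq D^-$.

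Next, take the disjoint union of $\mathcal I_C$ and $\mathcal J$, and interpret each $Q_e$ as $\{e\}$. If the root of $\mathcal I_C$ satisfies $S$, add an edge from it to $e_0$. This is a model of $\mathcal T_2$, so the root satisfies $D$. It does not satisfy $D$ in $\mathcal I_C$ alone, because $\not\models C\sqsubseteq D$. Hence the edge was added, and $D=\exists r.G_0$ for a concept $G_0$ satisfied at $e_0$. As $D$ contains no $Q_e$, $G_0$ is a $\Gamma$-concept.

We now have $\models C\sqsubseteq\exists r.G_0^-$ and, by (e), $\mathcal T_0\models C\sqsubseteq\exists r.L_k(1)$. Since $\mathcal T_0\not\models C\sqsubseteq\exists r.G_0$, it follows that

$$\mathcal T_0\not\models G_0^-\sqsubseteq G_0\qquad\text{and}\qquad\mathcal T_0\not\models L_k(1)\sqsubseteq G_0\ \text{ for all }k.\tag{3}$$

Suppose that the run $(q^t,c^t)_{t\ge0}$ of $\mathcal M$ is infinite. We construct $\Gamma$-concepts $G_0,G_1,\dots$ of strictly decreasing depth, which is impossible. Each $G_t$ will have the following properties.

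1. $G_t$ is satisfied at a control element $(q^t,a)$ with $a_i\equiv c^t_i\pmod3$ for $i=1,2$.
2. $\mathcal T_0\not\models G_t^-\sqsubseteq G_t$.
3. For each track $k$ there is $n_k\in\mathbb N$ with $\mathcal T_0\not\models L_k(2n_k+1)\sqsubseteq G_t$, where $n_k\ge c^t_k-1$ if $k$ is upper, and $n_k\le c^t_k+1$ if $k$ is lower.

For $t=0$ these hold by (3), with the element $e_0$ and $n_k=0$. Assume that they hold for $t$. Since $q^t\ne q_h$, the element $(q^t,a)$ satisfies no name, and $G_t$ is a conjunction of existential restrictions.

By property 3, for each $k$ one of these conjuncts does not subsume $L_k(2n_k+1)$ w.r.t. $\mathcal T_0$. Lemma 12 yields a number $n'_k$ with $\overline{n'_k}=a_k$, which is at least $c^t_k-2$ if $k$ is upper and at most $c^t_k+2$ if $k$ is lower. As $n'_k\equiv a_k\equiv c^t_k\pmod3$, these bounds improve to

$$n'_k\ge c^t_k\ \text{ if $k$ is upper},\qquad n'_k\le c^t_k\ \text{ if $k$ is lower}.\tag{4}$$

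The lemma also gives $\models G_t\sqsubseteq\exists r.L_k(2n'_k+1)$. Replacing $H$ with $\top$, we obtain

$$\models G_t^-\sqsubseteq\exists r.L_k(2n'_k+1).\tag{5}$$

If $a_i=0$, the upper track of counter $i$ has $n'_k=0$, so $c^t_i=0$ by (4). If $a_i\neq0$, the lower track has $n'_k\ge1$, so $c^t_i\ne0$. Thus $a$ and $c^t$ have the same zero entries. Every control successor of $(q^t,a)$ therefore has the form $(q^{t+1},a')$ with $a'_i\equiv c^{t+1}_i\pmod3$.

By property 2, $G_t$ has a conjunct $\exists r.G_{t+1}$ such that

$$\mathcal T_0\not\models G_t^-\sqsubseteq\exists r.G_{t+1}.\tag{6}$$

Since $\exists r.G_{t+1}^-$ is a conjunct of $G_t^-$, property 2 holds for $G_{t+1}$. In particular, $G_{t+1}$ contains $H$. No element in $H$ is reachable from a counting element, so $G_{t+1}$ is satisfied at a control successor of $(q^t,a)$. This is property 1. Finally, (5) and (6) give $\mathcal T_0\not\models L_k(2n'_k+1)\sqsubseteq G_{t+1}$. Together with (4) and $|c^{t+1}_k-c^t_k|\le1$, this is property 3. ∎

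For the converse, we write down the run and give an explicit countermodel.

**Lemma 14.** *If $\mathcal M$ halts, then there is a witness. Moreover, it fails in a model of $\mathcal T_0$ in which $O_1$ and all $Q_e$ are empty.*

*Proof.* Let $(q^t,c^t)_{0\le t\le N}$ be the run, with $q^N=q_h$. Define $D_N=H$ and, for $0\le t<N$,

$$D_t=\exists r.D_{t+1}\sqcap\mathop{\Large\sqcap}_k\exists r.L_k(2c^t_k+1).$$

Let $\alpha$ be the GCI $S\sqcap\exists r.D_0^-\sqsubseteq\exists r.D_0$. It follows from $\mathcal T_1$, which makes $H$ equivalent to $\top$. By (2) and downward induction, the control element $(q^t,(\overline{c^t_1},\overline{c^t_2}))$ satisfies $D_t$. Hence $\mathcal T_{\mathcal J}\models Q_{e_0}\sqsubseteq D_0$, and so $\mathcal T_2\models\alpha$.

Put $c^{-1}=(0,0)$ and $\nu(t,k)=2c^t_k+1$. The interpretation $\mathcal I$ has the following elements, with exactly the names and successors listed.

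- An element $f$, which satisfies $F$ and all names in $\Gamma$, and is its own successor.
- For each track $k$, an element $u_k$, which satisfies the names in $\Gamma\setminus\{Y_k\}$ and has the successor $f$.
- For $-1\le t<N$, each track $k$, and $m\ge0$, an element $y_{t,k,m}$ in $Y_k$. It satisfies $E_k$ iff $m=\nu(t,k)$, or $k$ is upper and $m\le\nu(t,k)-2$. Its successors are $y_{t,k,m+1}$ and $u_k$, and also $f$ if $k$ is lower and $m=\nu(t,k)+3$.
- Elements $z_{-1},\dots,z_N$, of which $z_{-1}$ satisfies $S$. For $t<N$, the successors of $z_t$ are $z_{t+1}$ and the four elements $y_{t,k,0}$.

We check that $\mathcal I$ is a model of $\mathcal T_0$. Axioms (a) and (e) hold by construction. Axioms (f) hold because $Z$ and the $Q_e$ are empty and $z_{-1}$ has no predecessor. Axioms (b)–(d) hold at $f$ and at every $u_l$, since these elements satisfy every $E_k$ and have the successor $f$. The remaining instances of $Y_k$ are the elements $y_{t,k,m}$, which clearly satisfy (b). If $k$ is lower, the additional edge to $f$ gives (d). If $k$ is upper, the only successor of $y_{t,k,m}$ in $Y_k$ is $y_{t,k,m+1}$. So an element $y_{t,k,m}$ satisfying $L_k(2)$ or $L_k(3)$ has $m\le\nu(t,k)-2$, which gives (c).

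Each $z_t$ with $t\ge0$ satisfies $D_t^-$, so $z_{-1}$ satisfies the left-hand side of $\alpha$. We claim that $y_{t,k,0}$ never satisfies $D_{t+1}$. For $t+1=N$ this holds because $y_{t,k,0}$ is not in $H$. For $t+1<N$, satisfying $D_{t+1}$ would require a path within $Y_k$ from $y_{t,k,0}$ to an element of $E_k$, of length

$$m=2c^{t+1}_k+2\ \in\ \{\nu(t,k)-1,\ \nu(t,k)+1,\ \nu(t,k)+3\}.$$

A path within $Y_k$ of this length is too short to reach $f$. It therefore ends in $y_{t,k,m}$, which is not in $E_k$. This proves the claim.

Since $z_N$ does not satisfy $D_N$, the claim and downward induction show that no $z_t$ with $t<N$ satisfies $\exists r.D_{t+1}$. For $t=-1$, this says that $\alpha$ fails in $\mathcal I$. ∎

The three TBoxes are computable from $\mathcal M$, so Lemmas 13 and 14 give the following result.

**Theorem 15.** *Given $\mathcal{EL}$ TBoxes $\mathcal T_0,\mathcal T_1,\mathcal T_2$, it is undecidable whether every $\mathcal{EL}$-GCI over their signature that follows from $\mathcal T_1$ and from $\mathcal T_2$ also follows from $\mathcal T_0$. This holds even if there is only one role name.*

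We can now return to probabilities. Say that a KB has *two independent uncertain axioms* if its BN consists of two independent fair coins $X,X'$, one axiom has the context $X$, one has the context $X'$, and all others have the empty context.

**Theorem 16.** *$\mathcal{BEL}$ entailment over the joint signature is undecidable, and in fact $\Pi^0_1$-complete. This holds with one role name, under either of the following restrictions:*

1. *the BN of each KB consists of one fair coin;*
2. *each KB has two independent uncertain axioms.*

*Proof.* Non-entailment is semi-decidable, by enumerating GCIs and evaluating (1). Under the first restriction, apply Theorem 2 to the TBoxes constructed above. The joint signature is $\Sigma$, so entailment holds iff $\mathcal M$ does not halt.

For the second restriction, let both KBs contain $\mathcal T_{\mathcal J}$ with the empty context. The other axioms of $\mathcal K'$ are

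$$(\top\sqsubseteq H)^X,\qquad(S\sqsubseteq\exists r.Q_{e_0})^{X'}.$$

The other axioms of $\mathcal K$ are $(\top\sqsubseteq O_1)^X$, $(\top\sqsubseteq O_0)^{X'}$, and, with the empty context,

$$O_1\sqsubseteq H,\qquad O_1\sqcap S\sqsubseteq\exists r.Q_{e_0},\qquad O_0\sqcap C\sqsubseteq D\quad\text{for all }C\sqsubseteq D\in\mathcal T_0.$$

The joint signature is again $\Sigma$. The four restrictions of $\mathcal K'$ are $\mathcal T_{\mathcal J}$, $\mathcal T_1$, $\mathcal T_2$, and $\mathcal T_1\cup\mathcal T_2$. In $\mathcal K$, both restrictions with $X$ true entail $\mathcal T_1\cup\mathcal T_2$, the one with only $X'$ true entails $\mathcal T_0$, and the remaining one entails $\mathcal T_{\mathcal J}$. Fix an $\mathcal{EL}$-GCI $\alpha$ over $\Sigma$, and let $\chi(\mathcal T)$ be 1 if $\mathcal T\models\alpha$ and 0 otherwise. Then

$$4\big(P_{\mathcal K}(\alpha)-P_{\mathcal K'}(\alpha)\big)\ \ge\ \chi(\mathcal T_1\cup\mathcal T_2)+\chi(\mathcal T_0)-\chi(\mathcal T_1)-\chi(\mathcal T_2).$$

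The right-hand side is negative only if $\alpha$ is a witness. By Lemma 13, $\mathcal K$ entails $\mathcal K'$ if $\mathcal M$ does not halt.

If $\mathcal M$ halts, take the witness $\alpha$ and the countermodel constructed in Lemma 14. Then $P_{\mathcal K'}(\alpha)\ge3/4$. The name $O_0$ occurs neither in $\alpha$ nor on a left-hand side in $\mathcal T_0$. Making it true everywhere therefore gives a model of both restrictions of $\mathcal K$ with $X$ false, in which $\alpha$ still fails. Hence $P_{\mathcal K}(\alpha)\le1/2$. ∎

The number of worlds in the first restriction cannot be reduced. If one of the two KBs has only one world of positive probability, then entailment holds iff $\omega\succeq\omega'$ for all $\omega\in\Omega$ and $\omega'\in\Omega'$. This decidable condition is clearly sufficient, and its necessity follows by applying Definition 1 to the GCIs in each $\mathcal T_{\omega'}$.

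## 7 Conclusions

We have studied when one terminological Bayesian KB makes every subsumption at least as probable as another. The answer is governed by the sets of worlds that a single GCI can define. With an unused role name, these are all the upward closed sets, and entailment becomes a flow problem. Over the joint signature, the sets definable in $\mathcal{ALC}$ can be recognised in exponential time, and entailment is coNExpTime-complete. In $\mathcal{EL}$, entailment over the joint signature is undecidable.

Since every $\mathcal{BEL}$ KB is a $\mathcal{BALC}$ KB, this undecidability is caused by the weaker language in which the KBs are compared. It also follows that Theorems 8 and 11 provide two decidable sufficient conditions for $\mathcal{BEL}$ entailment. A monotone coupling may be particularly useful in practice, because it remains a certificate of entailment however the vocabulary of the queries is later extended.

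Several questions remain open. Theorem 5 relies on expressing a TBox as one $\mathcal{ALC}$-GCI, and we do not know whether $\mathcal{BEL}$ equivalence over the joint signature is decidable. We have also not treated assertions and instance queries. Finally, it would be interesting to determine the complexity of $\mathcal{BALC}$ entailment over signatures smaller than the joint one, which is the setting needed for probabilistic conservative extensions and modules.
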